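# Spare Weights Are Not What You Need: Memory Capacity with Many Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with one hidden layer, $d$ inputs and $q$ outputs has about $d+q$ weights per neuron. Storing $n$ generic examples therefore takes at least about $nq/(d+q)$ neurons. When $d\ge q$, the known constructions use two to three times as many. This paper proves that the count of weights is asymptotically correct. For $n\ge q$, the least width is $(1+O(q^{-1/2}))\max\{q,\ nq/(d+q)\}$, uniformly in $d$ and $n$, for the logistic, tanh, softplus, ELU, SiLU and GELU activations. The result holds whenever inputs and labels are in general position, and also for arbitrary labels on almost every input set. For ReLU, the same constant is obtained for almost all labels when $n\gg d+q$. The proofs append modules that learn new values without forgetting the stored ones.

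## I. Introduction

One of the oldest questions about a learning machine is how much it can remember. Its *memory capacity* is the largest number of generic examples that it can fit exactly [2], [8], [9]. With real labels, one weight can store at most one number, and the question is whether this limit can be reached.

The case of many outputs is especially relevant. The feed-forward blocks of a Transformer map $\mathbb R^d$ to $\mathbb R^d$ and act as key-value memories [11]. For such a block with $m$ neurons, counting weights allows about $2m$ examples. To our knowledge, the best general guarantee is still the classical one of about $m$. Even a perfect theorem for one output, applied to each coordinate separately, would give only about $m$. Closing the gap requires the input and output weights of each neuron to store data at the same time.

This paper closes the gap with a construction that resembles an idea of Ibias [1]. That work contrasts a weighted mapping, which overwrites old answers when its shared weights are retuned, with a table, which keeps them because it learns by adding entries. We do not rely on the theorems of [1]. We append modules that behave like table entries, and each output coordinate reads a module at its own scale. The input weights of a neuron then write about $d$ values of one coordinate, while its output weights write one value of almost every other coordinate.

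The main result is Theorem 6. For $n\ge q\ge400$, the least width lies between $(1-2/q)\mu$ and $(1+10/\sqrt q)\mu$, where

$$\mu=\max\Big\{q,\ \frac{nq}{d+q}\Big\}.$$

For example, take $d=q=4096$ and $m=16384$. The guaranteed capacity rises from about $16384$ to $31744$ examples, against an upper bound of $32773$.

Section II reviews earlier work, and Section III fixes the definitions. Section IV builds the modules, Section V derives the capacity, and Section VI treats ReLU. Sections VII and VIII give the limitations and conclusions.

## II. Related Work

The study of capacity goes back to Cover [2]. Baum [3] showed that $\lceil n/d\rceil$ threshold neurons fit any binary labels on points in general position. For real labels, there have been three main approaches.

The first stores the data in the output weights. One chooses $n$ neurons whose activations on the data are independent and solves a linear system [4]–[6]. This works for every $q$, but the input weights store nothing.

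The second stores the data in the input weights. For one output, Bubeck, Eldan, Lee and Mikulincer [7] use $4\lceil n/d\rceil$ ReLU neurons. Madden and Thrampoulidis [8], the closest work to ours, use about $2n/d$ neurons for smooth activations. Applied to each coordinate, their result needs about $2nq/d$ neurons.

The third adds depth. Yun, Sra and Jadbabaie [10] and Madden [9] treat vector labels with two or more hidden layers, up to constant factors. A separate literature stores labels from a finite set, up to logarithmic factors [12].

For one hidden layer, the best width from these results is about $\min\{n,\ 2nq/d\}$. This is twice the counting bound at $d=q$ and three times it at $d=2q$.

We borrow three devices. Sorting the points along a direction to obtain triangular systems is classical [5], [6]. Subtracting nearby neurons to obtain a gated linear function is used in [7]. Producing real solutions by successive degenerations at widely separated scales follows Sottile's method in Schubert calculus [13]. Our contribution is the module that uses both sets of weights, and the schedule that wastes almost none of them.

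## III. Weighted Mappings

We begin with the objects under study. Throughout, $D=d+1$ and $\tilde x=(x,1)\in\mathbb R^D$. Labels are row vectors, and $Y$ is the $n\times q$ matrix with rows $y_i$.

**Definition 1.** A *network* of width $m$ is a mapping

$$f(x)=a_0+\sum_{j=1}^m\sigma(w_j\cdot\tilde x)\,a_j,\qquad w_j\in\mathbb R^D,\quad a_j\in\mathbb R^q.$$

It *fits* the data if $f(x_i)=y_i$ for $i=1,\dots,n$.

**Definition 2.** Inputs are in *general position* if any $D$ or fewer of the $\tilde x_i$ are linearly independent. Labels are in *general position* if any $q$ or fewer of the $y_i$ are linearly independent.

The construction needs one property of the activation.

**Definition 3.** A continuous $\sigma$ has an *exponential tail* if $e^t$ is a locally uniform limit of functions of the form $c_1\sigma(c_2t+c_3)+c_4$.

For the logistic function, softplus and SiLU, $\sigma(t-R)/\sigma(-R)\to e^t$ as $R\to\infty$. The same holds for $1+\mathrm{ELU}(t)$ and $1+\tanh(t/2)$. For GELU, $\sigma(t/R-R)/\sigma(-R)\to e^t$.

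We first record the standard lower bound (compare [8], [9]).

**Theorem 1.** *Let $\sigma$ be locally Lipschitz and $n\ge q$. If, on some fixed inputs, width $m$ fits a set of label matrices of positive measure, then $m\ge(1-2/q)\mu$.*

*Proof.* A locally Lipschitz map into a space of higher dimension has null image. Hence $m(d+q+1)+q\ge nq$, which gives $m\ge(1-1/q)^2\,nq/(d+q)$. Moreover, every fitted matrix has rank at most $m+1$, so $m\ge q-1$. ∎

Our modules will disturb the stored values slightly. The next notion lets us repair them exactly.

**Definition 4.** A zero of a $C^1$ map is *regular* if the derivative there is surjective.

**Lemma 1.** *Let $\omega^*$ be a regular zero of $\Phi$, and let continuous maps $\Phi_r$ converge to $\Phi$ uniformly near $\omega^*$. Then, for large $r$, there are zeros $\omega_r$ of $\Phi_r$ with $\omega_r\to\omega^*$. If the convergence is in $C^1$, these zeros are eventually regular.*

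*Proof.* The implicit function theorem gives a continuous $\psi$ on a small closed ball around $0$, with $\psi(0)=\omega^*$ and $\Phi(\psi(z))=z$. For large $r$, the map $z\mapsto z-\Phi_r(\psi(z))$ sends the ball into itself. By Brouwer's theorem it has a fixed point $z_r$. Then $\Phi_r(\psi(z_r))=0$ and $|z_r|\le\sup|\Phi-\Phi_r|\to0$. Finally, surjectivity of a linear map is an open condition. ∎

## IV. Learning Without Forgetting

In this section we work with ideal modules. Each will later be replaced by $k+1$ neurons.

**Definition 5.** A *module* is a mapping $x\mapsto e^{u\cdot x}\,\tilde x^{\mathsf T}L$, with $u\in\mathbb R^d$ and $L\in\mathbb R^{D\times k}$. A *modular mapping* with $t$ modules is $F(x)=B(x)A$. Here the row vector $B(x)\in\mathbb R^{tk}$ concatenates the modules, and $A\in\mathbb R^{tk\times q}$. Its *weights* are $\omega=(L_1,\dots,L_t,A)$. The vectors $u$ are held fixed once chosen.

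It will be enough to learn one special pattern.

**Definition 6.** A modular mapping *isolates* a set $P\subseteq\{1,\dots,n\}$ of size $q$ if the matrix $(F(x_p))_{p\in P}$ is invertible and its weights are a regular zero of $\omega\mapsto(F(x_i))_{i\notin P}$.

Fix inputs in general position, numbered so that $s_i=v\cdot x_i$ is strictly increasing for some $v\in\mathbb R^d$. For an index set $I$, let $X_I$ be the matrix with rows $\tilde x_i^{\mathsf T}$, $i\in I$.

Suppose that $q=Jk$. Divide the output coordinates into $J$ *tasks* of $k$ coordinates each, so that $A=(A_1,\dots,A_J)$. Task $j$ has a *level* $p_j\ge q$, which records how many inputs it has dealt with. Initially there are no modules and all levels equal $q$.

**Definition 7.** *Step $t$* raises each level $p_j$ to some $p_j'\ge p_j$, and declares each task *active*, *passive* or *idle*. Put $I_j=\{p_j+1,\dots,p_j'\}$ and $K=\{(t-1)k+1,\dots,tk\}$. For an active task, $I_j$ is called its *window*. The step is *admissible* if:

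- **(A1)** The windows are pairwise disjoint, and their union $S$ has at most $D-k$ elements.
- **(A2)** For a passive task, $|I_j|=k$ and $I_j\cap S=\emptyset$. For an idle task, $I_j=\emptyset$.
- **(A3)** $K\cap S=\emptyset$.
- **(A4)** At most one task is active for the first time. Before the step, its level is strictly below that of every task that has already been active.

The central fact is that every admissible step costs a single module.

**Theorem 2.** *After $t$ admissible steps, there is a modular mapping with $t$ modules such that:*

1. *its weights are a regular zero of $\Phi(\omega)=\big(B(x_i)A_j\big)_{j\le J,\ q<i\le p_j}$;*
2. *the square matrix $(B(x_i))_{i\le tk}$ is invertible;*
3. *the columns of $A$ belonging to tasks that have been active are linearly independent.*

*Proof.* For $t=0$ the statements are empty. Suppose that they hold after step $t-1$, with weights $\omega^*$. We append a module with $u=\tau v$ and let $\tau\to\infty$.

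*Choice of the module.* Choose $L^0$ such that $X_SL^0=0$ and $X_IL^0$ is invertible whenever $I$ is $K$ or a passive $I_j$. By (A1)–(A3) and general position, each single invertibility condition can be met in the linear space $\{L:X_SL=0\}$. A generic element of that space therefore meets all of them. Let $Q$ be a right inverse of $X_S$.

For each task that is not idle, choose $\theta_j$ with $s_{p_j}<\theta_j<s_{p_j+1}$, and put

$$\Delta_j=\operatorname{diag}\big(e^{-\tau(s_i-\theta_j)}\big)_{i\in I_j}.$$

Then $\Delta_j\to0$. Introduce variables $U_j\in\mathbb R^{|I_j|\times k}$, and let the new module have matrix

$$L=L^0+Q\,(\Delta_jU_j)_{j\text{ active}}.$$

The blocks are stacked according to the rows of $S$, and the second term is absent if $S$ is empty. Thus $X_{I_j}L=\Delta_jU_j$ for every active $j$.

The $k$ new rows of $A_j$ are zero for an idle task. Otherwise they are $e^{-\tau\theta_j}N_j$, where

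$$N_j=\mathrm{Id}\quad(j\text{ active}),\qquad N_j=(X_{I_j}L)^{-1}\Delta_jU_j\quad(j\text{ passive}).$$

On bounded sets of $U$, we have $L\to L^0$ in $C^1$. Hence, for large $\tau$, each $N_j$ is defined and bounded in $C^1$.

*Statement 1.* The new module adds

$$e^{\tau(s_i-\theta_j)}\,\tilde x_i^{\mathsf T}LN_j$$

to task $j$ at $x_i$. On the rows $I_j$ this is exactly $U_j$. For $i\le p_j$ it tends to zero in $C^1$, because $s_i<\theta_j$. So the new system of equations converges locally in $C^1$ to

$$(\omega,U)\longmapsto\big(\Phi(\omega),\ R(\omega)+U\big),$$

where $R(\omega)$ lists the values of the old mapping on the sets $I_j$. This map has a regular zero at $(\omega^*,-R(\omega^*))$.

By Lemma 1, the new system has regular zeros converging to that point. The actual weights are a smooth function of $(\omega,U)$. By the chain rule, the zeros are also regular with respect to the actual weights. We use these zeros below.

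*Statement 2.* Multiply the $k$ new columns of $B$ on the right by

$$(X_KL)^{-1}\operatorname{diag}(e^{-\tau s_i})_{i\in K}.$$

They become the identity on the rows $K$ and tend to zero on all earlier rows. The old columns converge to their previous values. The limit is block triangular with invertible diagonal blocks, so the matrix is invertible for large $\tau$.

*Statement 3.* The old rows of $A$ converge to their previous values, which suffices if no task is newly active. If task $j$ is newly active, multiply the new rows by $e^{\tau\theta_j}$. They become the identity in the columns of task $j$. Every previously active task $h$ is either idle or, by (A4), has $\theta_h>\theta_j$. So the new rows tend to zero in its columns. The limit is again block triangular and has full column rank.

Any sufficiently large $\tau$ completes the step. ∎

A step can therefore store about $kd$ values for the active tasks and about $kq$ for the passive ones. It remains to arrange the steps so that all tasks finish together.

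**Theorem 3.** *Let $k,J,b,G$ be positive integers with $q=Jk$, $(b+1)k\le D$ and $G\ge J$. Put*

$$C=\lfloor Gb/J\rfloor,\qquad n=k\big(G+C-\lceil C/b\rceil\big).\tag{1}$$

*For any $n$ inputs in general position, numbered as above, some mapping with $G$ modules isolates $\{1,\dots,q\}$.*

*Proof.* Append as many auxiliary inputs as the schedule needs, in general position and with larger values of $s$. Group the indices into consecutive *blocks* of size $k$, and measure levels in blocks. Every task starts at level $J$.

*The schedule.* Place $JC\le Gb$ tokens in a row. The first $C$ belong to task 1, the next $C$ to task 2, and so on. Each of the $G$ steps takes the next $b$ tokens, or all that remain.

A task that receives $r\ge1$ tokens is active and advances $r$ blocks. Any other task is idle if its next block lies in a window, and is passive otherwise. Hence (A2) holds, and $|S|\le bk\le D-k$.

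Let $\beta_j=\lfloor(j-1)C/b\rfloor+1$ be the first active step of task $j$. Since $C\ge b$, at most two tasks are active in a step, and

$$1\le\beta_{j+1}-\beta_j\le\lceil C/b\rceil.$$

Each task is active in at most $\lceil C/b\rceil+1$ steps, and these are consecutive.

*The windows of task $h$ make another task $j$ idle at most once.* Suppose that this happens at steps $t<t'$. After step $t$, the next block of $j$ is at or below the level of $h$. All tokens of the steps strictly between $t$ and $t'$ belong to $h$. In each such step, $h$ advances at least one block and $j$ at most one. At step $t'$, the next block of $j$ is therefore below the window of $h$, a contradiction.

Tasks that have never been active share one level, so they are made idle whenever one of them becomes active. Consequently, task $j$ is idle exactly $j-1$ times before step $\beta_j$. Its level just before that step is

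$$J+\beta_j-j.\tag{2}$$

*Condition (A3).* If $j$ is active at step $t$, its level before the step is at least $J+\beta_j-j+(t-\beta_j)\ge t$. Its window thus lies above block $t$.

*Condition (A4).* Before step $\beta_j$, a task $h<j$ has been idle at most $j-2$ times. Its level is at least $J+\beta_j-j+1$, which exceeds (2).

*Condition (A1).* Suppose that tasks $j-1$ and $j$ share step $\beta_j$, with $r$ and $b-r$ tokens respectively. The window of $j-1$ starts just above level $J+\beta_{j-1}-(j-1)+C-r$. The window of $j$ ends at level $J+\beta_j-j+b-r$. The first number minus the second is at least

$$C-b+1-\lceil C/b\rceil=(C-b)-\lceil(C-b)/b\rceil\ge0.$$

Thus all steps are admissible.

*Conclusion.* Each task gains $C$ blocks while active and is idle at most $J-1$ times. Its final level is at least

$$J+C+\big(G-\lceil C/b\rceil-1\big)-(J-1)=n/k.$$

Apply Theorem 2 and discard the equations with $i>n$, which preserves regularity. Every task has been active and $n\ge Gk$. Statements 2 and 3 therefore show that $(F(x_i))_{i\le n}$ has rank $q$. Its rows vanish for $i>q$, so its first $q$ rows are independent. ∎

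## V. Memory Capacity

No labels have appeared so far. They enter through a symmetry: multiplying a modular mapping by $e^{Tv\cdot x}$ gives another one of the same size.

**Definition 8.** Let $Y$ have rank $q$, with the examples numbered so that $s_i=v\cdot x_i$ is strictly increasing. The *pivots* of $Y$ are the $q$ indices $i$ for which $y_i\notin\operatorname{span}(y_1,\dots,y_{i-1})$.

**Theorem 4.** *Let $\sigma$ have an exponential tail. If a mapping with $G$ modules isolates the pivot set $P$ of $Y$, then a network of width $(k+1)G$ fits $Y$.*

*Proof.* For $i\notin P$, write $y_i=\sum_{p\in P,\ p<i}c_{ip}y_p$. It suffices to find a network $g$ such that $(g(x_p))_{p\in P}$ is invertible and

$$g(x_i)=\sum_{p\in P,\ p<i}c_{ip}\,g(x_p)\qquad(i\notin P).\tag{3}$$

Indeed, choose a matrix $M$ with $g(x_p)M=y_p$ for all $p\in P$. By (3), the network $gM$ fits every label.

First take $g(x)=e^{Tv\cdot x}F(x)$. After division by $e^{Ts_i}$, equation (3) reads

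$$F(x_i)-\sum_{p\in P,\ p<i}c_{ip}\,e^{-T(s_i-s_p)}F(x_p)=0.$$

As $T\to\infty$, this system converges locally in $C^1$, as a function of the weights, to $(F(x_i))_{i\notin P}=0$. By Lemma 1, for some fixed large $T$ it has a regular zero at which the values on $P$ remain invertible.

Now pass to actual neurons. Replace each column $e^{u\cdot x}(\ell\cdot\tilde x)$ of each module of $g$ by

$$\frac{\eta(u\cdot x+\delta\,\ell\cdot\tilde x)-\eta(u\cdot x)}{\delta},\qquad \eta(t)=c_1\sigma(c_2t+c_3)+c_4.$$

The subtracted neuron is shared by the $k$ columns, so a module uses $k+1$ neurons.

Let $\delta\to0$, choosing $\eta$ within $\delta^2$ of the exponential on a fixed, sufficiently large interval. The values on the data then converge uniformly for weights near the regular zero. Lemma 1 gives an exact solution of (3) whose values on $P$ are still invertible. ∎

This gives an explicit guarantee.

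**Theorem 5.** *Let $\sigma$ have an exponential tail, and take the parameters of Theorem 3. Networks of width $(k+1)G$ fit $n$ examples in each of these cases:*

*(a) the inputs are in general position and, when they are strictly sorted along some direction, the first $q$ labels are independent;*

*(b) the inputs lie outside a fixed closed null subset of $(\mathbb R^d)^n$, and the labels are arbitrary.*

*Proof.* In case (a) the pivots are $\{1,\dots,q\}$, so Theorems 3 and 4 apply.

For (b), fix a set $P$ of $q$ indices. Let $\mathcal O_P$ be the set of input tuples for which some mapping with $G$ modules isolates $P$. By Lemma 1, $\mathcal O_P$ is open.

Fix the $n-q$ inputs outside $P$ in general position. Sort them along a direction and put $q$ auxiliary points before them, preserving general position. Theorem 3 gives a mapping $F$ with a regular zero on the $n-q$ inputs and invertible values on the auxiliary points. Hence

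$$(z_1,\dots,z_q)\longmapsto\det\big(F(z_l)\big)_{l\le q}$$

is a nonzero analytic function on $(\mathbb R^d)^q$. Its zero set is null, so $F$ isolates $P$ for almost every choice of the inputs indexed by $P$. By Fubini's theorem, $\mathcal O_P$ has full measure.

The intersection of the finitely many sets $\mathcal O_P$ is open and has full measure. On it, Theorem 4 fits every label matrix of rank $q$. Any other label matrix can be written as $Y'M$ with $Y'$ of rank $q$, so it is fitted too. ∎

The example in the introduction is (1) with $k=J=64$, $b=63$ and $G=252$. In general, taking $k$ near $\sqrt q$ gives the main result.

**Theorem 6.** *Let $\sigma$ have an exponential tail, and let $d\ge1$ and $n\ge q\ge400$. Networks of width at most*

$$\Big(1+\frac{10}{\sqrt q}\Big)\max\Big\{q,\ \frac{nq}{d+q}\Big\}$$

*fit every data set whose inputs and labels are in general position. They also fit all labels on almost every input set. If $\sigma$ is locally Lipschitz, both statements fail at widths below $(1-2/q)\mu$.*

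*Proof.* The last statement is Theorem 1. Put $\varepsilon=q^{-1/2}\le1/20$ and $k=\lfloor\sqrt q\rfloor$.

Width $n$ always suffices for distinct inputs. Indeed, the Vandermonde matrix $(e^{js_i})_{i,j\le n}$ is invertible, and it stays so when the exponential is closely approximated. If $D<2k$, then $n\le(1+d/q)\mu\le(1+2\varepsilon)\mu$, and we are done.

Otherwise, put

$$b=\lfloor D/k\rfloor-1,\qquad J=\lceil q/k\rceil,\qquad G=\max\Big\{J,\ \Big\lceil\frac{J(n/k+2)}{b+J-1}\Big\rceil\Big\}.$$

We have $C>Gb/J-1$ and $\lceil C/b\rceil<G/J+1$. The number of examples in (1) is therefore at least

$$k\big(G(b+J-1)/J-2\big)\ge n.$$

Pad the data to that number of examples and to $Jk$ outputs. In case (a), append the new inputs after the old ones, in general position. Let the new label coordinates be the indicators of the indices $q+1,\dots,Jk$, so that the first $Jk$ labels are independent. In case (b), Fubini's theorem shows that almost every input set extends to one outside the exceptional set. Theorem 5 now applies.

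It remains to bound the width. We have

$$Jk\le(1+\varepsilon)q,\qquad n+2k\le(1+2\varepsilon)n,\qquad k(b+J-1)\ge(1-3\varepsilon)(d+q).$$

Also $k\le\varepsilon\mu$ and $1+1/k\le1/(1-\varepsilon)$. Hence

$$(k+1)G\le\frac{1}{1-\varepsilon}\left(\frac{(1+\varepsilon)(1+2\varepsilon)}{1-3\varepsilon}+\varepsilon\right)\mu.$$

The factor multiplying $\mu$ has a power series with nonnegative coefficients, so it is convex in $\varepsilon$. It equals $1$ at $0$ and is below $3/2$ at $1/20$. It is therefore at most $1+10\varepsilon$. ∎

Thus, once $m\ge(1+10/\sqrt q)\,q$, the capacity is $(1+O(q^{-1/2}))\,m(d+q)/q$. Asymptotically, this is one stored number per weight. For $n<q$, the rank and Vandermonde arguments above already place the least width at $n-1$ or $n$.

## VI. Exploring the ReLU Alternative

ReLU has no exponential tail. However, its neurons can vanish exactly on earlier examples, so no repair is needed. We first fit one group of about $d+q$ examples and then chain the groups.

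### A. One Group of Examples

Let $q=Jk$, $k\le D$ and $N=q+D-k$. Take $N$ sorted inputs in general position. For $j\le J$, let $E_j\subseteq\mathbb R^N$ consist of the vectors

$$\big(\mathbf 1[i>(j-1)k]\ \ell\cdot\tilde x_i\big)_{i\le N},\qquad\ell\in\mathbb R^D.$$

Call the rows $i>(j-1)k$ *open* for $E_j$. There are at least $D$ of them, so $\dim E_j=D$.

**Lemma 2.** *For $Y\in\mathbb R^{N\times q}$ outside the zero set of a nonzero polynomial, the column space $\mathcal Y$ of $Y$ is the direct sum of the spaces $\mathcal Y\cap E_j$, each of dimension $k$.*

*Proof.* We first construct one such $Y$ that also satisfies $\mathcal Y+E_j=\mathbb R^N$ for all $j$. Take $Y=(V_1,\dots,V_J)$, where $V_h$ has $k$ columns in $E_h$. By general position, $V_h$ can be prescribed freely on any $D$ open rows.

If each $V_h$ is the identity on its first $k$ open rows, then $Y$ has rank $q$. To obtain $\mathcal Y+E_j=\mathbb R^N$ for one given $j$, make the following choices:

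- For $h<j$, let $V_h$ be the identity on its first $k$ open rows.
- In $E_j$, take a basis that is the identity on its first $D$ open rows.
- For $h>j$, let $V_h$ vanish on its first $D-k$ open rows and be the identity on the next $k$.

These columns form a block triangular $N\times N$ matrix with identity diagonal blocks.

Each rank condition can thus be met separately, so generic $V_1,\dots,V_J$ meet them all. For this $Y$, the space $\mathcal Y\cap E_j$ has dimension $q+D-N=k$ and is spanned by $V_j$.

Using minors that are nonzero at this $Y$, Cramer's rule gives bases of the $J$ intersections as rational functions of $Y$. These bases are jointly independent at our example. They are therefore defined and independent outside the zero set of a nonzero polynomial. ∎

### B. Many Groups of Examples

**Theorem 7.** *Let $k\le D$ and $J=\lceil q/k\rceil$. For any $n$ inputs in general position, almost every label matrix is fitted by a ReLU network of width*

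$$(k+1)\,J\,\Big\lceil\frac{n}{Jk+D-k}\Big\rceil.$$

*Proof.* By padding and Fubini's theorem, we may assume that $q=Jk$ and that $N$ divides $n$. Sort the inputs by $s=v\cdot x$ and cut them into consecutive groups of size $N$.

If $\theta$ differs from every $s_i$ and $\delta>0$ is small enough, then on all the inputs

$$\frac{\mathrm{ReLU}(s-\theta+\delta\,\ell\cdot\tilde x)-\mathrm{ReLU}(s-\theta)}{\delta}=\mathbf 1[s>\theta]\ \ell\cdot\tilde x.$$

Within one group, $k+1$ neurons therefore produce a basis of $\mathcal Y\cap E_j$, by functions that vanish on every earlier group. By Lemma 2, $(k+1)J$ neurons fit almost any labels on that group.

Process the groups in order, each time fitting the labels minus the output of the neurons already placed. The decomposition in Lemma 2 is unique, so this output is a rational function of the earlier labels alone. For almost every choice of the current labels, the residual avoids the exceptional set. Fubini's theorem completes the induction. ∎

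Take $k=\lceil\sqrt q\rceil$, or use $n$ neurons as in [6] if this exceeds $D$. The width is then at most

$$\big(1+O(q^{-1/2})\big)\Big(\frac{nq}{d+q}+q\Big).$$

This matches Theorem 1 when $q$ and $n/(d+q)$ grow. The weights are found by sorting and Gaussian elimination.

## VII. Discussion

Three points about the scope of these results deserve comment.

The first concerns the data. Capacity has been defined both for generic input-output pairs [9] and for arbitrary labels on generic inputs [8]. Theorem 6 gives the same answer in both settings, with "generic" in the second meaning outside a closed null set. If the inputs are only known to be in general position and the labels are arbitrary, one can prepend $q$ auxiliary examples with independent labels. The bound then holds with $n+q$ in place of $n$.

The second concerns sharpness. Each module spends one neuron on cancellation, and its size is limited by $q$. The results are therefore sharp as the number of outputs grows, and they do not settle the constant for a fixed number of outputs. For ReLU, the additive term $q$ and the exceptional labels also remain.

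The third concerns training. The smooth construction uses weights at widely separated scales. It determines what a network can represent exactly, but gives no guarantee about finite precision or gradient descent.

## VIII. Conclusions

For the usual smooth activations, a network with one hidden layer and many outputs stores asymptotically one real number per weight, at every ratio of input to output dimension. The same holds for ReLU with almost all labels, once the width is large compared with the output dimension. Both results come from adding entries that leave earlier answers intact, and organising the weights in this way costs asymptotically no capacity.

Future work could determine whether weights of moderate size suffice, and whether gated units such as SwiGLU also attain their parameter count.
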